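# Linearity and Closed Forms of the Group LASSO Path under Full Rank Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Lin showed that the group LASSO path is piecewise linear exactly when every group of coefficients stays proportional to its least squares estimate. We determine which designs have this property and what the path is otherwise. For every design of full column rank and almost every response, the Galois group of each piece of the path, as a function of the tuning parameter, is a product of full symmetric groups. The terms of the product are read from the partial correlations among the active factors. This gives necessary and sufficient conditions for a piece to be linear, and for it to be expressible in radicals. In particular, suppose the factors are orthonormalized, have at least two variables each, and carry weighted Euclidean penalties. Then a piece is linear if its active factors are mutually orthogonal, and otherwise has no expression in radicals or quadratures. We also give sharp bounds on the algebraic degree of the path.

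**Key words:** ANOVA, Galois group, Group LASSO, Piecewise linear solution path.

# 1 Introduction

Much of the appeal of the LASSO is that its whole solution path can be written down in finitely many steps of linear algebra (Osborne, Presnell and Turlach, 2000; Efron, Hastie, Johnstone and Tibshirani, 2004). When predictors come in groups, such as the contrasts of a factor in ANOVA, the LASSO is usually replaced by the group LASSO, which is computed by iteration. In this paper we ask for which designs an explicit solution exists.

Let $Y\in\mathbb R^n$ and $X=(X_1,\dots,X_J)$, where the factor $X_j$ has $p_j$ columns. Throughout, $X$ has full column rank. Given positive definite matrices $K_j$, the group LASSO estimate $\hat\beta(\lambda)$ minimizes

$$\frac12\Big\|Y-\sum_{j=1}^J X_j\beta_j\Big\|^2+\lambda\sum_{j=1}^J(\beta_j'K_j\beta_j)^{1/2}.\tag{1.1}$$

Yuan and Lin (2004, Theorem 5.1) proved that the path is piecewise linear if and only if every $\hat\beta_j(\lambda)$ is a multiple of the least squares estimate $\beta_j^{LS}$. This holds for orthonormal designs with weighted Euclidean penalties, and when all $p_j=1$. The criterion is stated in terms of the path itself, so it does not identify the designs that satisfy it. It also leaves open whether a curved path has some other explicit form.

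Later work established regularity of the solution. Bach (2008) follows the piecewise smooth path numerically. Vaiter et al. (2012) give a local parametrization in $Y$. Foygel and Drton (2010) solve the problem for a single block by a univariate search. Mishkin and Pilanci (2022) prove continuity results through an implicit representation, and remark that the path has no closed form. We know of no published result that determines the designs for which this remark is true.

Galois theory was used to exclude exact solutions of optimization problems by Bajaj (1988). Algebraic degrees of such problems are studied by Nie and Ranestad (2009) and Draisma et al. (2016). Results for generic problems do not settle our question, because designs are often highly structured, and structure can make a problem of high degree solvable in radicals (Duff, 2025).

We therefore make no genericity assumption on the design. For every $X$ of full column rank, every choice of the $p_j$ and $K_j$, and almost every $Y$, we find the Galois group of every piece of the path. The proof follows the strategy of Harris (1979), which is to exhibit a transposition and then study pairs of solutions. The main work is to carry out both steps when only the response may vary.

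Section 2 describes the pieces of the path, and Section 3 classifies them. Section 4 concerns their degree. Examples and a discussion follow in Sections 5 and 6. The proofs are in the appendix.

# 2 Pieces of the Path

Replacing $X_j$ by $X_jK_j^{-1/2}$ and $\beta_j$ by $K_j^{1/2}\beta_j$, we assume from now on that $K_j=I$. We call the design *standardized* if, after this change, every $X_j'X_j$ is a multiple of the identity. The setting of Yuan and Lin, with orthonormalized factors and $K_j=p_jI$, is standardized.

A factor is *scalar* if $p_j=1$ and *multivariate* otherwise. The *pattern* of a solution consists of its active set $\mathcal A=\{j:\hat\beta_j\ne0\}$ and the signs $s_k$ of its active scalar coefficients. A *piece* is an open interval of $\lambda>0$ on which the pattern is constant. The path is continuous and semialgebraic, so finitely many pieces cover all but finitely many $\lambda$.

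For a given pattern, write

$$H=(X_{\mathcal A}'X_{\mathcal A})^{-1},\qquad b=HX_{\mathcal A}'Y,\qquad o_j=\sum_{k\in\mathcal A:\,p_k=1}H_{jk}s_k .$$

Two active multivariate factors $j\neq k$ are *linked* if the block $H_{jk}$ is nonzero. Equivalently, their residuals after regression on the other active factors are not orthogonal. A *cluster* is a connected component of the resulting graph on the active multivariate factors.

On a piece, put $z_j=\hat\beta_j/\|\hat\beta_j\|$ and $t_j=\|\hat\beta_j\|/\lambda$ for $j\in\mathcal A$. Multiplying the optimality condition $X_{\mathcal A}'(Y-X\hat\beta)=\lambda z$ by $H$ gives the following.

**Proposition 2.1** *On a piece, $\hat\beta_{\mathcal A}=b-\lambda Hz$. For each cluster $C$, with $T_C=\mathrm{diag}(t_jI_{p_j}:j\in C)$,*

$$(H_{CC}+T_C)z_C=b_C/\lambda-o_C,\qquad z_j'z_j=1\quad(j\in C).\tag{2.1}$$

Since $H_{CC}+T_C$ is positive definite, the Jacobian of (2.1) is invertible. Hence $\hat\beta$ is analytic and algebraic on each piece.

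The *degree* of a vector of algebraic functions is the degree of the field it generates over $\mathbb C(\lambda)$. Its *Galois group* is that of the normal closure of this field. This group equals the monodromy group, which permutes the branches as $\lambda$ travels around loops in the complex plane. We use two classical facts (see Khovanskii, 2019). An algebraic function is expressible in radicals if and only if its group is solvable. If the group is not solvable, the function is not expressible by quadratures either, that is, even when exponentials and indefinite integrals are allowed. The symmetric group $S_D$ is solvable exactly when $D\le4$.

# 3 Classification

**Theorem 3.1** *Let $X$ be any design of full column rank. For all $Y$ outside a proper algebraic subset of $\mathbb R^n$, the following holds on every piece. The Galois group of $\hat\beta(\lambda)$ is*

$$\prod_C S_{D_C},$$

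*where $C$ ranges over the clusters and $D_C$ depends only on $X$ and the pattern. The vector $\hat\beta_C(\lambda)$, and each of its coordinates separately, has degree $D_C$ and Galois group $S_{D_C}$. The degrees are as follows.*

*(a) If $C=\{j\}$, $H_{jj}$ is a multiple of the identity and $o_j=0$, then $D_C=1$.*

*(b) If $C=\{j\}$, $H_{jj}$ is a multiple of the identity and $o_j\ne0$, then $D_C=2$.*

*(c) If $C=\{j\}$ and $H_{jj}$ has $r\ge2$ distinct eigenvalues, then $D_C=2r$.*

*(d) If $C$ has $m\ge2$ factors, then*

$$2^{m-1}(m+1)\le D_C\le 2^m\prod_{j\in C}p_j .\tag{3.1}$$

The exceptional set has probability zero in the Gaussian linear model. The coordinates may be taken in any fixed basis, so the conclusion also holds before the rescaling by $K_j^{1/2}$.

The lower bound in (3.1) is at least 6. Thus a single link, however weak or symmetric, rules out a closed form.

**Corollary 3.1** *For $X$ and $Y$ as in Theorem 3.1, a piece is linear if and only if all its clusters are of type (a). It is expressible in radicals if and only if no two active multivariate factors are linked and each of their blocks $H_{jj}$ has at most two distinct eigenvalues. Otherwise it is not expressible by quadratures.*

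Here "linear" may mean either affine in $\lambda$ or contained in a straight line. For the whole path we obtain a criterion on the design alone.

**Corollary 3.2** *Let $X$ be standardized and of full column rank. The following are equivalent.*

*(i) Each multivariate factor is orthogonal to all other factors.*

*(ii) The path is piecewise linear for every $Y$.*

*(iii) The path is piecewise linear for almost every $Y$.*

*If all $p_j\ge2$, they are also equivalent to the following.*

*(iv) For a set of $Y$ of positive measure, every piece is expressible in radicals or by quadratures.*

Yuan and Lin observed that the group LASSO agrees with their piecewise linear group LARS under orthonormal designs. Corollary 3.2 gives a converse in their setting. If all $p_j\ge2$ and the design is not orthonormal, the two paths differ with probability one.

The obstruction also applies at individual values of $\lambda$.

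**Corollary 3.3** *In Theorem 3.1, suppose that $D_C\ge5$ on some piece. Let $F\subset\mathbb R$ be a countable field containing the entries of $X$ and $Y$. For all but countably many $\lambda$ in the piece, no coordinate of $\hat\beta_C(\lambda)$ lies in a radical extension of $F(\lambda)$.*

Consequently, no program built from finitely many constants, arithmetic, radicals and comparisons can terminate with the exact solution throughout such a piece. This is so even if the program is written for that particular $X$ and $Y$.

# 4 Degree of the Path

Neither bound in (3.1) can be improved in general, even for standardized designs.

**Theorem 4.1** *Consider standardized designs of full column rank, and patterns with $m\ge2$ active factors, all multivariate.*

*(a) Suppose that all $p_j=2$ and $H=H_0\otimes I_2$, where the nonzero off-diagonal entries of $H_0$ are exactly those in its first row and column. Then the active factors form one cluster, of degree $2^{m-1}(m+1)$.*

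*(b) Suppose that $\max_j p_j-\min_j p_j<m$. For almost every choice of the off-diagonal blocks of $X_{\mathcal A}'X_{\mathcal A}$, the active factors form one cluster, of degree*

$$2^m\Big\{\prod_jp_j-\sum_j\binom{p_j-1}{m}\Big\}.\tag{4.1}$$

*Here $j$ ranges over the active factors.*

Part (b) covers factors of any common size. It attains the upper bound in (3.1) whenever all $p_j\le m$.

# 5 Examples

All designs in this section are standardized and of full column rank. The statements hold for almost every $Y$.

(I) Consider the additive two-way ANOVA model with at least three levels per factor and cell counts $n_{uv}$. The centered factors are orthogonal exactly when $n_{uv}=n_{u\cdot}n_{\cdot v}/n$ for all $u,v$. With such proportional frequencies the path is piecewise linear. With any other frequencies, no piece on which both factors are active has a closed form. One missing observation in a balanced layout is enough.

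(II) Consider the analysis of covariance, with one multivariate factor $X_1$ and some scalar covariates. On a piece where $X_1$ is active, $H_{11}^{-1}=X_1'X_1-X_1'PX_1$, where $P$ projects on the active covariates. The piece is expressible in radicals exactly when $X_1'PX_1$ has at most two distinct eigenvalues. This always holds if $p_1=2$ or if only one covariate is active. Three distinct eigenvalues give the group $S_6$.

(III) For almost every design, two active factors of size two give degree 16, and two of size three give degree 28. Sixteen active factors of size three give degree $6^{16}$.

# 6 Discussion

For standardized designs with only multivariate factors, there is almost surely nothing between a linear piece and a piece without a closed form. Curved pieces with explicit formulas require scalar factors or a design that is not standardized, and Corollary 3.1 lists all of them.

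The results concern the dependence of the solution on $\lambda$. They do not exclude an explicit description of the same curve by another parameter, and they are no obstacle to fast approximation. We have not treated active sets with linearly dependent columns. For clusters outside Theorem 4.1 with at least two factors, we have shown that the group is the full symmetric group but have only bounded its degree.

# References

Bach, F. (2008), Consistency of the group Lasso and multiple kernel learning, *J. Mach. Learn. Res.*, **9**, 1179-1225.

Bajaj, C. (1988), The algebraic degree of geometric optimization problems, *Discrete Comput. Geom.*, **3**, 177-191.

Chu, M. T. and Watterson, J. L. (1993), On a multivariate eigenvalue problem, Part I, *SIAM J. Sci. Comput.*, **14**, 1089-1106.

Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B. and Thomas, R. R. (2016), The Euclidean distance degree of an algebraic variety, *Found. Comput. Math.*, **16**, 99-149.

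Duff, T. (2025), A Galois-theoretic complexity measure for solving systems of algebraic equations, arXiv:2503.17884.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004), Least angle regression, *Ann. Statist.*, **32**, 407-499.

Foygel, R. and Drton, M. (2010), Exact block-wise optimization in group lasso and sparse group lasso for linear regression, arXiv:1010.3320.

Fulton, W. (1998), *Intersection Theory*, 2nd ed., Springer.

Harris, J. (1979), Galois groups of enumerative problems, *Duke Math. J.*, **46**, 685-724.

Khovanskii, A. (2019), One dimensional topological Galois theory, arXiv:1904.03341.

Mishkin, A. and Pilanci, M. (2022), The solution path of the group lasso, *NeurIPS 2022 Workshops: OPT*.

Nie, J. and Ranestad, K. (2009), Algebraic degree of polynomial optimization, *SIAM J. Optim.*, **20**, 485-502.

Osborne, M. R., Presnell, B. and Turlach, B. A. (2000), A new approach to variable selection in least squares problems, *IMA J. Numer. Anal.*, **20**, 389-403.

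Vaiter, S., Deledalle, C., Peyré, G., Fadili, J. and Dossal, C. (2012), The degrees of freedom of the group Lasso, arXiv:1205.1481.

Yuan, M. and Lin, Y. (2004), Model selection and estimation in regression with grouped variables, Technical Report 1095, Department of Statistics, University of Wisconsin. Published in *J. Royal Statist. Soc. B*, **68** (2006), 49-67.

# APPENDIX

***Proof of Theorem 3.1.*** We first study one cluster over $\mathbb C$, with an arbitrary right-hand side. A prime denotes transposition without conjugation, and a vector $x$ is *isotropic* if $x'x=0$. Isotropic vectors span $\mathbb C^p$ when $p\ge2$. "Generic" means outside a proper algebraic subset.

Let $H$ be a real symmetric $N\times N$ matrix with blocks of sizes $p_1,\dots,p_m\ge2$, whose graph of links is connected. Consider

$$(H+T)z=y,\qquad z_j'z_j=1\quad(j=1,\dots,m),\tag{A.1}$$

where $T=\mathrm{diag}(t_jI_{p_j})$. Let $E_j$ be the $N\times p_j$ inclusion of block $j$, and let $Z=(E_1z_1,\dots,E_mz_m)$. With the last $m$ equations halved, the Jacobian in $(z,t)$ is the symmetric matrix

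$$L=\begin{pmatrix}H+T&Z\\Z'&0\end{pmatrix}.$$

A solution is *regular* if $L$ is invertible, and *singular* otherwise.

The variety $V=\{(z,t):z_j'z_j=1\text{ for all }j\}$ is smooth of dimension $N$, and it is irreducible because all $p_j\ge2$. It has regular points: take $z$ real and all $t_j$ large. Hence there is an algebraic hypersurface $\Sigma\subset\mathbb C^N$ off which all solutions are regular and form a connected covering of some finite degree $D$. Its monodromy group $\Gamma\subset S_D$ is transitive. Enlarging $\Sigma$ changes neither $D$ nor $\Gamma$.

Call two solutions $(z,t)$ and $(\tilde z,\tilde t)$ for the same $y$ *separated* if

$$t_j\ne\tilde t_j\quad\text{and}\quad z_j'\tilde z_j\ne\pm1\qquad\text{for all }j.$$

We need four lemmas. In the first three we assume that $m\ge2$ or that $H$ is not a multiple of the identity.

**Lemma A.1** *For any choice of $\Sigma$ and any $o\in\mathbb R^N$, there is a smooth point $y\neq-o$ of $\Sigma$ with two properties. The line through $-o$ and $y$ is transversal to $\Sigma$ at $y$. A small loop around $\Sigma$ there exchanges two separated solutions and fixes all the others.*

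**Lemma A.2** *After enlarging $\Sigma$, the ordered separated pairs form one orbit of $\Gamma$. As $y$ varies, they form an irreducible variety on which $z-\tilde z$ takes a dense set of values in $\mathbb C^N$.*

**Lemma A.3** *With this $\Sigma$, any two distinct solutions are separated.*

**Lemma A.4** *We have $2^{m-1}(m+1)\le D\le2^m\prod_jp_j$.*

By Lemmas A.1-A.3, $\Gamma$ contains every transposition. Thus $\Gamma=S_D$ in cases (c) and (d), and Lemma A.4 gives (3.1).

In case (c), let $h_1,\dots,h_r$ be the distinct eigenvalues, and $y^{(i)}$ the components of $y$ in the eigenspaces. For generic $y$, (A.1) is equivalent to

$$\sum_{i=1}^r\frac{y^{(i)\prime}y^{(i)}}{(h_i+t)^2}=1.$$

The left side is a rational function of $t$ of degree $2r$. After a generic scaling of $y$, the number 1 is not one of its critical values. Hence $D=2r$.

In case (a), write $H_{jj}=hI$. Since $h+t_j>0$, (2.1) gives $z_j=b_j/\|b_j\|$. So $z_j$ is constant and $\hat\beta_j$ is affine in $\lambda$, for every $Y$. We set these clusters aside.

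In case (b), (A.1) has the two solutions $z=\pm y/\sqrt{y'y}$, which are exchanged around the cone $y'y=0$. Since $o\ne0$, the cone has points with $y'(y+o)=y'o\ne0$. At these points the line from $-o$ is transversal, as in Lemma A.1.

We now restrict to the path. Let $y=(y_C)$, $b=(b_C)$ and $o=(o_C)$ collect the remaining clusters, and let $\Sigma$ be the union of the sets $\{y:y_C\in\Sigma_C\}$. The $y_C$ are independent variables, so the joint monodromy group is $\prod_CS_{D_C}$. Put

$$\Omega=\{(b,\lambda):\lambda\ne0,\ b/\lambda-o\notin\Sigma\}.$$

This is isomorphic to the product of $\mathbb C\setminus\{0\}$ and the complement of $\Sigma$.

Over a nonempty Zariski open set $U$ of vectors $b$, the excluded values of $\lambda$ are finite and constant in number, and $\Omega_U\to U$ is a locally trivial fibration with connected fibers. The fundamental group of a fiber has normal image in $\pi_1(\Omega_U)$, and $\pi_1(\Omega_U)$ maps onto $\pi_1(\Omega)$. Therefore the monodromy group in $\lambda$ is a normal subgroup of $\prod_CS_{D_C}$, the same for all $b\in U$.

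Fix $C$. Consider the vectors $b$ whose line crosses $\Sigma_C$ transversally near the point found above, at a value of $\lambda$ where no other cluster meets its hypersurface. They contain a nonempty Euclidean open set, so some lie in $U$. The normal subgroup thus contains a transposition of $S_{D_C}$ acting trivially on the other clusters. This holds for every $C$, so the subgroup is the whole product.

By Proposition 2.1, the path on a piece is a branch of this covering. The vectors $\hat\beta_C$ and $(z_C,t_C)$ determine each other rationally, since $\hat\beta_C=\lambda(y_C-H_{CC}z_C)$ and $t_j=z_j'\hat\beta_j/\lambda$. The scalar coefficients are affine in $\lambda z$. This gives the Galois group and the degree of $\hat\beta_C$.

For a fixed $a\ne0$, the values of $a'\hat\beta_C$ at two solutions differ by $-\lambda a'H_{CC}(z-\tilde z)$. This is nonzero for generic $y$, by Lemmas A.2 and A.3, or by the explicit formula in case (b). We may take $\Sigma$ large enough from the start that it is nonzero off $\Sigma$ for each coordinate. Then each coordinate has $D_C$ distinct branches.

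Finally, $Y\mapsto b$ is a real linear surjection and there are finitely many patterns. So the excluded responses lie in a proper algebraic subset of $\mathbb R^n$. ∎

***Proof of Lemma A.1.*** *Step 1: an admissible direction.* For $v\in\mathbb C^N$ with no isotropic block, put

$$t_j(v)=-\frac{v_j'(Hv)_j}{v_j'v_j},\qquad q(v)=\{H+T(v)\}v .\tag{A.2}$$

Then $v_j'q_j=0$. Let $Q=(E_1q_1,\dots,E_mq_m)$. Call $v$ *admissible* if no $q_j$ is isotropic, $H+T(v)$ is invertible, and

$$B(v)=Q'\{H+T(v)\}^{-1}Q$$

has rank $m-1$. Since $B(v)\mathbf 1=Q'v=0$, this is the largest possible rank. All the conditions are therefore Zariski open. We show that each can be met, so that a generic real $v$ is admissible.

For real $v$, $q_j$ is isotropic only if $(Hv)_j$ is a multiple of $v_j$. If $m=1$, we avoid this by taking $v$ not to be an eigenvector. Otherwise $j$ is linked to some $k$. Varying $v_k$ moves $(Hv)_j$ along a nonzero vector, and we take $v_j$ not parallel to that vector.

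For the other two conditions we add one factor at a time. If some $H_{jj}$ is not a multiple of the identity, start with that factor. Its Rayleigh quotient takes a value that is not an eigenvalue, and $B=0$ has the required rank.

Otherwise start with a linked pair, say $\{1,2\}$. Adding a multiple of the identity to $H_{jj}$ leaves $H+T(v)$ unchanged, so assume $H_{11}=0$ and $H_{22}=0$. Let $\sigma_1>0$ and $\sigma_2\ge0$ be the two largest singular values of $H_{12}$, with left singular vectors $e_1,e_2$ and right singular vectors $f_1,f_2$. With $c=\cos\theta$ and $s=\sin\theta$, take

$$v_1=ce_1+se_2,\qquad v_2=cf_1-sf_2.$$

Write $\sigma=\sigma_1+\sigma_2$ and $\kappa=\sigma_1c^2-\sigma_2s^2$. Then $t_1=t_2=-\kappa$, $\sigma_1-\kappa=\sigma s^2$ and $\sigma_2+\kappa=\sigma c^2$. Hence $q_1=\sigma cs(se_1-ce_2)$ and $q_2=\sigma cs(sf_1+cf_2)$. For all but finitely many $\theta\in(0,\pi/2)$, the matrix $H-\kappa I$ is invertible and

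$$B_{12}=\sigma^2c^2s^2\Big(\frac{s^2\sigma_1}{\sigma_1^2-\kappa^2}-\frac{c^2\sigma_2}{\sigma_2^2-\kappa^2}\Big)=\frac{\sigma^2c^2s^2\kappa}{(\sigma_1+\kappa)(\kappa-\sigma_2)}\ne0 .$$

Now let $v^0$ be real and admissible for a connected set $S$ of factors, and let $k\notin S$ be linked to $S$. By openness we may assume that $h=H_{kS}v^0\ne0$. Choose a real unit vector $x$ neither parallel nor orthogonal to $h$, and set $v=(v^0,\epsilon x)$.

As $\epsilon\to0$, we have $|t_k|\to\infty$ and $q_k\to h-(x'h)x\ne0$, while $t_S$ and $q_S$ tend to their values at $v^0$. So $H+T(v)$ is invertible. The $SS$ block of its inverse tends to $\{H_{SS}+T(v^0)\}^{-1}$, the $Sk$ block is $O(1/t_k)$, and the $kk$ block is $\{I+o(1)\}/t_k$.

The symmetric matrix $B(v^0)$ has a principal minor $M\ne0$ of order $|S|-1$, with $M=1$ if $|S|=1$. Adjoining $k$ gives a minor of $B(v)$ equal to $\{M\,q_k'q_k+o(1)\}/t_k\ne0$. This completes the induction.

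*Step 2: two solutions that merge.* Take a real admissible $v$. Replacing $v$ by $-v$ if necessary, assume $v'o\ge0$. Set

$$t=t(v),\qquad z_j=q_j/\|q_j\|,\qquad\tau_j=-\|q_j\|,\qquad y^0=(H+T)z.$$

Then $(v,\tau)$ lies in the kernel of $L$, and it spans the kernel because $B(v)$ has rank $m-1$. Also $v'(y^0+o)=\sum_j\|q_j\|+v'o>0$.

The solutions of (A.1) are the critical points of $\frac12z'(H+T)z-y'z-\frac12\sum_jt_j$. The cubic term of this function in the direction $\xi(v,\tau)$ is $\frac12A\xi^3$, where $A=\sum_j\tau_jv_j'v_j<0$. Eliminate the directions complementary to the kernel by the implicit function theorem. The nearby solutions then have the analytic form

$$(z,t)+\xi(v,\tau)+O(|\xi|^2+\|y-y^0\|),$$

where $\xi$ satisfies one analytic equation

$$\tfrac32A\xi^2-v'(y-y^0)+O\big(|\xi|^3+|\xi|\,\|y-y^0\|+\|y-y^0\|^2\big)=0.$$

By Weierstrass preparation this is equivalent to a quadratic equation in $\xi$. The gradient of its discriminant $\delta(y)$ at $y^0$ is a nonzero multiple of $v$. So there are two nearby solutions, which merge on the smooth hypersurface $\Delta=\{\delta=0\}$ and are exchanged around it. Their difference is $(\xi_+-\xi_-)\{(v,\tau)+o(1)\}$. Since $\tau_j\ne0$, $v_j'v_j\ne0$ and $2-2z_j'\tilde z_j=(z_j-\tilde z_j)'(z_j-\tilde z_j)$, they are separated.

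The merged solution is singular, so $\Delta\subset\Sigma$. Move slightly along $\Delta$ to a point near which $\Sigma=\Delta$. Keep the notation $(z,t)$ for the merged solution and $(v,\tau)$ for its kernel vector. By continuity, no $v_j$ is isotropic, $H+T$ is invertible, and $v'(y+o)\ne0$.

Any holomorphic family of solutions $(\tilde z,\tilde t)$ over $\Delta$ satisfies $\tilde L(d\tilde z,d\tilde t)=(dy,0)$. If $(\tilde v,\tilde\tau)$ is a nonzero kernel vector of $\tilde L$, then $\tilde v\ne0$ because $\tilde Z$ has full column rank. By the symmetry of $\tilde L$,

$$\tilde v'dy=0\quad\text{on the tangent space of }\Delta.\tag{A.3}$$

In particular $v$ is normal to $\Delta$, which proves the transversality.

*Step 3: the other solutions are fixed.* Take local coordinates $(\delta,\eta)$ for $y$. Being algebraic, every solution $(\tilde z,\tilde t)$ has a convergent Puiseux expansion in $\delta$, with finitely many negative exponents and with coefficients holomorphic in $\eta$.

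Suppose that the leading term of $\tilde z$ is $u(\eta)\delta^\gamma$ with $\gamma<0$. The function $\phi=y'\tilde z-\frac12\tilde z'H\tilde z$ satisfies $d\phi=\tilde z'dy$, by (A.1). Hence $\partial\phi/\partial\delta$ has no exponent below $\gamma$, and so $\phi$ has no term of exponent $\gamma$. The coefficient of $\delta^\gamma$ in $\partial\phi/\partial\eta_i$ is therefore zero, that is, $u'\partial y/\partial\eta_i=0$ on $\Delta$. So $u$ is a multiple of $v$. But $\tilde z_j'\tilde z_j=1$ forces every block of $u$ to be isotropic. Thus $u=0$, a contradiction.

It follows that $\tilde z$ and $\tilde t_j=\tilde z_j'(y-H\tilde z)_j$ have limits on $\Delta$, holomorphic in $\eta$. If the limit at our point is regular, the solution is single valued by the implicit function theorem, and the loop fixes it.

If the limit is singular, (A.3) lets us take $\tilde v=v$. Multiplying block $j$ of the kernel equation by $v_j'$ gives $\tilde t_j=t_j(v)$, and in the same way $t_j=t_j(v)$. Since $H+T$ is invertible, $\tilde z=z$. The solution is then one of the two found in Step 2. ∎

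***Proof of Lemma A.2.*** For a separated pair, put $w=z-\tilde z$, $u=z+\tilde z$ and $d_j=(t_j-\tilde t_j)/2\ne0$. Then $w_j'u_j=0$, $u_j'u_j=4-w_j'w_j$ and $w_j'w_j\notin\{0,4\}$. Subtracting the two systems gives

$$(Hw)_j+\tfrac12(t_j+\tilde t_j)w_j+d_ju_j=0.$$

In the notation (A.2), this says that $(t_j+\tilde t_j)/2=t_j(w)$ and $q_j(w)=-d_ju_j$. Hence

$$d_j^2=\frac{q_j(w)'q_j(w)}{4-w_j'w_j}\ne0,\qquad j=1,\dots,m.\tag{A.4}$$

Conversely, let $(w,d)$ satisfy (A.4) with all $w_j'w_j\notin\{0,4\}$. Put $u_j=-q_j(w)/d_j$. Then $\big((u\pm w)/2,\ t(w)\pm d\big)$ are separated solutions for a common $y$.

So the variety of all separated pairs is obtained by adjoining $m$ square roots over a nonempty Zariski open set of vectors $w$. The polynomials $4-w_j'w_j$ are distinct, irreducible and not homogeneous. Each $q_k(w)'q_k(w)$ is a nonzero ratio of homogeneous polynomials, so none of them occurs in its factorization. Consequently no nonempty product of the right sides of (A.4) is a square in $\mathbb C(w)$. The square roots generate an extension of degree $2^m$, and the variety is irreducible.

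The orbits of $\Gamma$ on ordered pairs correspond to the irreducible components of the variety of all pairs over $\mathbb C^N\setminus\Sigma$. Separation is a Zariski open condition, so the separated pairs are dense in one component and meet no other. The remaining pairs of that component have dimension less than $N$. We remove them by enlarging $\Sigma$. ∎

***Proof of Lemma A.3.*** By Lemmas A.1 and A.2, $\Gamma$ contains the transposition of every separated pair. If distinct solutions $1,2,3$ have $(1,2)$ and $(2,3)$ separated, then transposing 2 and 3 shows that $(1,3)$ is separated. So "equal or separated" is a $\Gamma$-invariant equivalence relation. By transitivity, each class has at least two members.

Regard the solutions as holomorphic functions of $y$ on a small ball. Suppose that $(z,t)$ and $(\tilde z,\tilde t)$ lie in different classes, and let $(z^*,t^*)$ be another member of the class of $(\tilde z,\tilde t)$. Some loop exchanges these last two and fixes $(z,t)$. By analytic continuation, any polynomial identity between $(z,t)$ and $(\tilde z,\tilde t)$ also holds between $(z,t)$ and $(z^*,t^*)$, and conversely.

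In particular neither $\tilde t_j$ nor $t_j^*$ is identically equal to $t_j$, because $\tilde t_j\ne t_j^*$. So for some $j$ and some $\epsilon=\pm1$,

$$z_j'\tilde z_j\equiv z_j'z_j^*\equiv\epsilon .\tag{A.5}$$

We show that this also forces $\tilde t_j=t_j^*$.

Put $\nu=\tilde z_j-\epsilon z_j$ and $\rho=\tilde t_j-t_j$, and define $\nu^*$ and $\rho^*$ likewise. Both $\nu$ and $\nu^*$ are orthogonal to $z_j$, and $\nu'\nu^*=\tilde z_j'z_j^*-1\ne0$.

Let $R=\partial z/\partial y$, the upper left block of $L^{-1}$, and let $\tilde R=\partial\tilde z/\partial y$. The matrix $R$ is symmetric, $RZ=0$, and the columns of $(H+T)R-I$ lie in the range of $Z$. Put $R_j=E_j'RE_j$. For real $z$ and large $t$, $R_j$ is positive definite on $z_j^\perp$, so it is invertible on $z_j^\perp$ at generic points of $V$. Shrink the ball so that this holds and $\rho\rho^*\ne0$.

Use $(z,t)\in V$ in place of $y$ as the local variable, and let a dot denote $\partial/\partial t_j$. Then

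$$\dot z=0,\qquad\dot y=E_jz_j,\qquad\dot R=-RE_jE_j'R,\qquad\dot R_j=-R_j^2.$$

The gradient of (A.5) in $y$ is $RE_j\tilde z_j+\tilde RE_jz_j=0$. Therefore

$$x:=\dot{\tilde z}=\tilde RE_jz_j=-RE_j\nu,\qquad\dot\nu=x_j=-R_j\nu .\tag{A.6}$$

Differentiating block $j$ of $(H+\tilde T)\tilde z=y$ gives

$$(Hx)_j+\tilde t_jx_j+(\dot\rho+1)\tilde z_j=z_j.\tag{A.7}$$

By (A.6) and the properties of $R$, we have $z_j'x_j=0$, and $(Hx)_j+t_jx_j+\nu$ is a multiple of $z_j$. Subtract this vector from (A.7) and project on $z_j^\perp$. The result is $\rho x_j+\dot\rho\nu=0$, that is,

$$R_j\nu=\mu\nu,\qquad\mu=\dot\rho/\rho .$$

Here $\mu\ne0$, because $R_j$ is invertible on $z_j^\perp$.

Differentiating $R_j\nu=\mu\nu$ and using $\dot\nu=-\mu\nu$ gives $\dot\mu=-\mu^2$. Hence $\ddot\rho=\dot\mu\rho+\mu\dot\rho=0$. Differentiating $x=-RE_j\nu$ gives $\dot x=-2\mu x$. Now multiply (A.7) by $z_j'$:

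$$z_j'(Hx)_j+\epsilon(\dot\rho+1)=1.$$

One more differentiation yields $-2\mu z_j'(Hx)_j=0$. So $\dot\rho=\epsilon-1$, and $\rho=(\epsilon-1)/\mu$.

In the same way $R_j\nu^*=\mu^*\nu^*$ and $\rho^*=(\epsilon-1)/\mu^*$. Since $R_j$ is symmetric and $\nu'\nu^*\ne0$, we have $\mu=\mu^*$. Thus $\tilde t_j=t_j^*$, a contradiction. ∎

***Proof of Lemma A.4.*** For the upper bound, homogenize (A.1) in $\mathbb P^N\times(\mathbb P^1)^m$, with coordinates $(z:z_0)$ and $t_j=a_j/c_j$:

$$c_j(Hz-z_0y)_j+a_jz_j=0,\qquad z_j'z_j=z_0^2 .\tag{A.8}$$

The intersection number is the coefficient of $h^Nh_1\cdots h_m$ in $(2h)^m\prod_j(h+h_j)^{p_j}$, which is $2^m\prod_jp_j$. By the multihomogeneous Bézout theorem it bounds the number of isolated solutions. The same count appears in Chu and Watterson (1993) for the multivariate eigenvalue problem, which is the case $y=0$.

For the lower bound, let $y=\eta/\lambda$ with $\eta$ real and generic, and let $\lambda\to0$. Given $S\subset\{1,\dots,m\}$, use the unknowns $\zeta_j=\lambda z_j$ and $t_j$ for $j\in S$, and the unknowns $z_l$ and $\theta_l=\lambda t_l$ for $l\notin S$. The equations become polynomial in $\lambda$, and at $\lambda=0$ they read

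$$(H_{SS}+T_S)\zeta_S=\eta_S,\qquad\zeta_j'\zeta_j=0\quad(j\in S),\tag{A.9}$$

$$\theta_lz_l=\eta_l-H_{lS}\zeta_S,\qquad z_l'z_l=1\quad(l\notin S).$$

Take a solution of (A.9) with invertible Jacobian. All its $\zeta_j$ are nonzero. For generic $\eta$ the vectors $\eta_l-H_{lS}\zeta_S$ are not isotropic, so it extends to $2^{m-|S|}$ solutions of the whole system, each with invertible Jacobian. These persist for small $\lambda$. Different sets $S$ give different solutions, because $z_j$ is unbounded exactly for $j\in S$. The empty set gives $2^m$ solutions.

Suppose that $S\neq\emptyset$ and that $W=(\zeta_j'H_{jk}\zeta_k)_{j,k\in S}$ is invertible for some isotropic vectors $\zeta_j$. At $T_S=tI$ with $t$ large, the Schur complement in the Jacobian of (A.9) is $W/t^2+O(t^{-3})$, so the Jacobian is invertible. Hence (A.9) has a solution with invertible Jacobian for generic $\eta_S$. Since $\eta_S$ is real and a nonzero isotropic vector is not, complex conjugation gives a second one. Such a set $S$ therefore contributes at least $2^{m-|S|+1}$ solutions.

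Choose a rooted spanning tree of the graph, and let $k$ be a vertex with parent $j$. If $H_{kk}$ has orthonormal eigenvectors $e_1,e_2$ with different eigenvalues, take $S=\{k\}$ and $\zeta_k=e_1+ie_2$. Otherwise take $S=\{j,k\}$. In that case $\det W=-(\zeta_j'H_{jk}\zeta_k)^2$, which can be made nonzero because isotropic vectors span.

This gives $m-1$ distinct sets, each contributing at least $2^{m-1}$ solutions. Hence $D\ge2^m+(m-1)2^{m-1}=2^{m-1}(m+1)$. ∎

***Proof of Corollary 3.1.*** If all clusters are of type (a), then $z$ is constant and $\hat\beta_{\mathcal A}=b-\lambda Hz$ is affine. For the converse we use Lemma A.1 of Yuan and Lin (2004): if the segment joining two points of the path lies on the path, then their blocks are proportional. So if some subinterval of the piece is mapped into a line, $z$ is constant on it. Then $\hat\beta$ is affine in $\lambda$ and every $D_C=1$.

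The other claims hold because $\prod_CS_{D_C}$ is solvable exactly when all $D_C\le4$. ∎

***Proof of Corollary 3.2.*** Under (i), every cluster of every pattern is of type (a). This gives (ii), and hence (iii) and (iv).

For almost every $Y$, all blocks of $\beta^{LS}$ are nonzero. For small $\lambda$ all factors are then active, $H=(X'X)^{-1}$, and the signs $s_k$ are those of $\beta^{LS}$. Every choice of signs occurs for a set of $Y$ of positive measure.

Under (iii), Corollary 3.1 shows that $H_{jk}=0$ for distinct multivariate $j,k$. It also shows that $\sum_{k:\,p_k=1}H_{jk}s_k=0$ for every multivariate $j$ and all signs. So $H_{jk}=0$ for every multivariate $j$ and every $k\ne j$, and inverting $H$ gives (i).

If all $p_j\ge2$ and (iv) holds, Corollary 3.1 shows that $H$ is block diagonal, which again gives (i). ∎

***Proof of Corollary 3.3.*** Let $\psi$ be a coordinate of $\hat\beta_C$. It is semialgebraic over $F$ and analytic on the piece. So $P(\lambda,\psi(\lambda))\equiv0$ there for some irreducible $P\in F[x,u]$. The Galois group of $P$ over $F(x)$ contains its Galois group over $\mathbb C(x)$, which maps onto $S_{D_C}$. It is therefore not solvable.

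All but countably many $\lambda$ are transcendental over $F$. For these, $x\mapsto\lambda$ is an isomorphism from $F(x)$ to $F(\lambda)$. Hence $P(\lambda,\cdot)$ is irreducible over $F(\lambda)$ with a Galois group that is not solvable. None of its roots lies in a radical extension. ∎

***Proof of Theorem 4.1.*** (a) By Lemma A.4, only the upper bound is needed. Write $H_0=(h_{jk})$, $z_1=(\cos\theta,\sin\theta)'$ and $x=e^{i\theta}\in\mathbb C\setminus\{0\}$. Put

$$\ell_k=(y_k-h_{1k}z_1)'(y_k-h_{1k}z_1),\qquad u_k=y_k'\,dz_1/d\theta .$$

These are linear combinations of $x^{-1},1,x$. For generic $y$, (A.1) gives $z_k=\pm(y_k-h_{1k}z_1)/\sqrt{\ell_k}$ for $k\ge2$. Multiplying the first block of (A.1) by $(dz_1/d\theta)'$ shows that $x$ is a zero of

$$\prod_{\pm}\Big(u_1-\sum_{k\ge2}\pm\frac{h_{1k}u_k}{\sqrt{\ell_k}}\Big),$$

where the product is over all $2^{m-1}$ choices of signs.

This is a rational function of $x$. It has poles of order $2^{m-1}$ at $0$ and $\infty$, where $u_1$ dominates. Its other poles are among the $2(m-1)$ distinct simple zeros of the $\ell_k$, and have order at most $2^{m-2}$. So it has at most $2^m+(m-1)2^{m-1}$ zeros. By Lemma A.3, distinct solutions have distinct $x$.

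(b) Let $G=H^{-1}$, with $G_{jj}=g_jI$ and generic off-diagonal blocks. Then all factors are linked. For generic $y$, the solutions of (A.8) with $z_0\ne0$ have all $c_j\ne0$, so they are the $D$ regular solutions of (A.1). We compute the contribution of $z_0=0$ to the intersection number.

At such a point put $\beta=Hz\neq0$ and $\mathcal I=\{j:\beta_j\ne0\}$. Every $z_j$ is isotropic, and $\beta_j$ is a multiple of $z_j$ whenever $z_j\ne0$. We claim that $|\mathcal I|=1$.

Suppose that $m=2$ and $|\mathcal I|=2$. From $G\beta=z$, the vectors $\beta_1$ and $\beta_2$ are eigenvectors of $G_{12}G_{21}$ and $G_{21}G_{12}$. As $|p_1-p_2|\le1$, these real symmetric matrices generically have simple eigenvalues. So neither $\beta_j$ is isotropic. This forces $z=0$, which is impossible.

Suppose that $m\ge3$ and $|\mathcal I|\ge2$. Disregarding the relation $G\beta=z$, the possible pairs $(z,\beta)$, up to scale, form a set of dimension at most $N-1-(m-|\mathcal I|)$. For a fixed pair, $G\beta=z$ is a linear system in the off-diagonal blocks of $G$. A vector $\alpha$ annihilates its range exactly when $\alpha_j\beta_k'+\beta_j\alpha_k'=0$ for all $j\ne k$. This means that $\alpha_j=0$ off $\mathcal I$, and $\alpha_j=\omega_j\beta_j$ on $\mathcal I$ with $\omega_j+\omega_k=0$ for $j\neq k$. So the system has rank $N$ if $|\mathcal I|\ge3$, and rank $N-1$ if $|\mathcal I|=2$. In both cases the rank exceeds the dimension of the set of pairs. Thus a generic $G$ admits no such pair, which proves the claim.

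If $\mathcal I=\{j\}$, then $z=GE_jx$, where $x$ lies in

$$W_j=\{x\in\mathbb P^{p_j-1}:(G_{kj}x)'(G_{kj}x)=0,\ k=1,\dots,m\}.$$

The isotropic $x$ form a set of dimension $p_j-2$. For such an $x$ and $k\ne j$, requiring $x\in W_j$ and $G_{kj}x=0$ imposes $p_k+m-2>p_j-2$ conditions on $G$. So generically no $G_{kj}x$ vanishes on $W_j$. It follows that $t_j=-1/g_j$ and $t_k=0$ for $k\ne j$.

Sard's theorem, applied to the blocks $G_{kj}$, then shows that the $m$ vectors $G_{jk}G_{kj}x$ are independent at every $x\in W_j$. Thus $W_j$ is empty if $p_j\le m$. Otherwise it is a smooth complete intersection of dimension $p_j-1-m$ and degree $2^m$. The copies of the $W_j$ in the solution set are disjoint, since they have different $t$.

We check that (A.8) defines $W_j$ with its reduced structure. A tangent vector satisfies

$$(H+T)dz+Z\,dt=y\,dz_0,\qquad Z'dz=0.$$

Multiply the first equation by $E_j'G$. Since $E_j'G(H+T)=0$, we obtain

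$$\sum_kG_{jk}G_{kj}x\,dt_k=(Gy)_j\,dz_0.$$

As $x$ ranges over $W_j$, the left sides fill a set of dimension at most $p_j-1$. For generic $y$ this forces $dz_0=0$, and then $dt=0$. Hence $H\,dz=-T\,dz$ is supported on block $j$, so $dz=GE_j\,dx$. The equation $Z'dz=0$ now says that $dx$ is tangent to $W_j$, as required.

By the excess intersection formula (Fulton, 1998, Proposition 9.1.1), a smooth connected component $W$ of the intersection scheme of divisors $\mathcal D_i$ in a smooth projective variety contributes

$$\int_W\frac{\prod_i(1+\mathcal D_i)}{c(\mathcal N_W)}$$

to their intersection number, where $c(\mathcal N_W)$ is the total Chern class of the normal bundle. Let $h$ be the hyperplane class. Since $t$ is constant on $W_j$, the numerator there is $(1+h)^N(1+2h)^m$ and the denominator is $(1+h)^{N+1-p_j}(1+2h)^m$. The contribution of $W_j$ is therefore

$$\int_{W_j}(1+h)^{p_j-1}=2^m\binom{p_j-1}{m}.$$

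Subtracting these contributions from $2^m\prod_jp_j$ gives (4.1). ∎
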